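# Nearly minimax variance estimation based on products of differences in regression with drifting oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract** Differenced estimators of the error variance rely on a frequency band in which the regression function is weak. We study the equidistant design with sub-Gaussian errors when the regression function is a trend plus a fixed number $q$ of oscillations, whose frequencies may drift through the whole band. Suppose that the components have size at most $A$, and that their relative amplitudes and frequencies change by at most $1/\ell$ per observation, where $A$ and $\ell$ are powers of $n$ with $1\le A=o(\ell)$. We prove that, up to logarithmic factors, the minimax root mean square error is
$$n^{-1/2}+A^2\ell^{-2}+(n\ell^{q})^{-1/(2q+2)}.$$
Thus the exponent depends on the number of oscillations. We also find the rate, again up to logarithms, when amplitudes and phases have any common Hölder smoothness $\alpha>1$. One estimator, which needs only an upper bound on $q$ and $\alpha$, attains all these rates. Apart from a boundary case, it is asymptotically efficient whenever the root-$n$ rate is attainable.

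## 1 Introduction

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n\quad(i=1,\dots,n),\tag{1}$$
where $m$ is unknown and the errors are independent and identically distributed with mean zero and variance $\sigma^2$. The aim is to estimate $\sigma^2$.

Rice (1984), Gasser et al. (1986) and Hall et al. (1990) averaged squared differences of the responses. Tong and Wang (2005) combined several lags and reached the efficiency bound $n^{-1}\mathrm{var}(\epsilon^2)$; see also Tong et al. (2013) and Dai et al. (2017). Over a Hölder ball of smoothness $\alpha$, the minimax root mean square error has order $n^{-1/2}+n^{-2\alpha}$ (Wang et al. 2008). Random designs are treated by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026), and robustness to jumps and fluctuations by Cunen and Hjort (2026).

Wang et al. (2017) identified strong oscillation of $m$ as a main source of bias, and reduced this bias by regression on lagged second-order differences. Their test function is $A\sin(2\pi fx)$. They also discussed designs of the form $x_i=g(i/n)$, on which this function becomes an oscillation with a drifting frequency. This raises the question of how much oscillation any variance estimator can tolerate.

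The Hölder theory does not answer it. A function that oscillates at a frequency comparable to $n$ lies only in Hölder balls so large that consistent estimation over them is impossible. Moreover, if the frequency may lie anywhere in the band, every fixed quadratic form in the data has a maximal bias bounded away from zero (Remark 1). Sums of modulated oscillations are a standard model in time–frequency analysis (Daubechies et al. 2011; Chen et al. 2014). Their detection and recovery have been studied (Candès et al. 2008; Juditsky and Nemirovski 2010), and the noise level is commonly estimated by a smallest eigenvalue or a minimum of local spectra (Pisarenko 1973; Martin 2001). We know of no minimax theory for the variance in this model.

In this paper we determine the minimax rate up to logarithmic factors, for sub-Gaussian errors, a fixed number $q$ of oscillations, and amplitudes and time scales that are powers of $n$. On a short block, $q$ oscillations can disturb at most $q$ out of $q+1$ suitable differenced statistics. Trying to select the undisturbed one leaves an error that does not average out over the blocks. We instead multiply the $q+1$ statistics, each centred at a trial value of $\sigma^2$. At the true value the product has mean nearly zero, whichever factor is undisturbed. This gives the term $(n\ell^q)^{-1/(2q+2)}$, where $\ell$ is the time scale of the drift. For smoother phases it can be better to track the frequencies, and we show that the better of the two methods is always optimal. The lower bound uses two Poisson streams of faint pulses, which have different power but cannot be told apart, thinned so that at most $q$ pulses overlap.

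Section 2 defines the classes and the estimator and states the results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in Appendices 1–4.

## 2 Main results

### 2.1 Oscillating regression functions

It is convenient to measure time in observations, $t=nx$. We consider
$$m(t/n)=A\Big\{a_0(t)+\sum_{j=1}^q a_j(t)\cos\psi_j(t)\Big\},\qquad |a_j|\le1,\quad|\psi_j'|\le2\pi,\tag{2}$$
where $a_j$ and $\psi_j$ are unknown real functions on $\mathbb R$. The frequencies $\psi_j'$ need not be separated and may cross. We put $\psi_0=0$.

The class $\mathcal S$ consists of the functions (2) for which all $a_j$ and $\psi_j'$ are Lipschitz with constant $1/\ell$. It is a variant of the slowly varying model of Daubechies et al. (2011).

For $\alpha>1$, let $p=\lceil\alpha\rceil-1$ and $[f]_\alpha=\sup_{t\ne t'}|f^{(p)}(t)-f^{(p)}(t')|/|t-t'|^{\alpha-p}$. The class $\mathcal M_\alpha$ consists of the functions (2) with
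$$[a_j]_\alpha\le\ell^{1-\alpha},\qquad[\psi_j]_\alpha\le\ell^{1-\alpha}\qquad\text{for all }j.$$
In both classes a frequency needs of order $\ell$ observations to cross the band. We write $\mathcal F$ for either class, and set $\alpha=2$ when $\mathcal F=\mathcal S$.

The following assumptions hold throughout.

* **(A1)** The integer $q\ge0$ and the smoothness $\alpha>1$ are fixed. Further, $\ell=n^u$ and $A=n^v$ for fixed $u>0$ and $0\le v<u(\alpha-1)$.
* **(A2)** $\mathrm E\exp(\epsilon^2/K^2)\le2$ for a fixed $K\ge3$.

Define
$$\beta=A^2\ell^{2-2\alpha},\qquad\rho_q=(n\ell^q)^{-1/(2q+2)},\qquad\tau=(\beta^\kappa\ell^{-1/2})^{1/(1+\kappa)},\qquad\kappa=\frac{(\alpha-2)_+}{4\alpha(\alpha-1)}.\tag{3}$$
The first three are negative powers of $n$, and $\tau$ lies between $\beta$ and $\ell^{-1/2}$.

We take $n$ large and put $r=\lceil\log^2n\rceil$ and $\bar s=n^{-1}\sum_i\epsilon_i^2$. Constants $C$ depend only on the fixed parameters. We write $f\lesssim g$ if $f\le Cr^Cg$, and $f\approx g$ if $f\lesssim g\lesssim f$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly in $m$, the error law and the tuning parameters.

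### 2.2 Estimation methodology

Fix an integer $Q\ge\max(q,\alpha)$. This is the only information about the class that the estimator uses.

**Product estimators.** For $1\le k\le Q+1$ and $h=1,\dots,k$, let $\omega_h=\pi h/k$ and
$$d_{hs}=c_h4^{-r}\binom{2r}{r+s}\cos(\omega_hs)\qquad(|s|\le r),$$
where $c_h>0$ makes $\sum_sd_{hs}^2=1$. For $h=k$ this is the ordinary difference sequence of order $2r$. The others are its shifts in frequency.

Given an integer $b$, form $B=\lfloor n/(kb)\rfloor$ consecutive blocks, each made of $k$ runs of $b$ indices. Let $S_{gh}$ be the average of $(\sum_sd_{hs}Y_{i+s})^2$ over the $b-2r$ indices $i$ for which $i-r,\dots,i+r$ lie in run $h$ of block $g$. The $S_{gh}$ are independent, and
$$\mathrm E S_{gh}=\sigma^2+\theta_{gh},\qquad\theta_{gh}\ge0.$$

For a bias allowance $\delta\in\{2/n,4/n,8/n,\dots\}$, put
$$\Lambda=r^2b^{-1/2}+32k\delta,\qquad\eta=\Lambda^kB^{-1/2}\log n,\qquad\Delta=4k\delta+(8\eta)^{1/k}.$$
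Call $(k,b,\delta)$ *admissible* if $b\le n/r^2$ and $\Lambda\le1$. Let $X_{gh}(t)$ be $S_{gh}-t$ clipped to $[-\Lambda,\Lambda]$, and define
$$G(t)=\frac1B\sum_{g=1}^B\Big\{\prod_{h=1}^kX_{gh}(t)-2\delta\sum_{h=1}^k\prod_{h'\ne h}X_{gh'}(t)\Big\}.\tag{4}$$
Let $\hat t$ be the smallest $t\in n^{-1}\mathbb Z\cap[0,\log n]$ with $G(t)\le2\eta$, and let $\hat t=\infty$ if there is none. The product estimator is
$$\hat\sigma_P^2(k,b,\delta)=\hat t+2\Delta.$$

**Theorem 1** *Assume (A2), and let $m$ be arbitrary. Outside an event of negligible probability, the following hold for all admissible $(k,b,\delta)$:*

1. *$\hat\sigma_P^2\ge\bar s$;*
2. *if $\min_h\theta_{gh}\le\delta/2$ for every block $g$, then $\hat\sigma_P^2\le\sigma^2+2\Delta$.*

*Moreover, $\Delta\lesssim\delta+(nb^{k-1})^{-1/(2k)}$.*

Using a product to test whether one of several means vanishes is familiar from mediation analysis (Sobel 1982). Here the vanishing factor changes from block to block, and the second term of (4) allows it to vanish only approximately.

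**Tracking estimators.** Let $r\le w\le W\le n$ be integers. Divide $\{1,\dots,n\}$ into intervals $I$ with $W\le|I|\le2W$, and divide each $I$ into runs of between $w$ and $2w$ indices. Let $t_I=\min I$, and let $\Phi_I$ be the set of polynomials $\phi$ with $\phi(t_I)=0$ and
$$\phi'(t)=\sum_{j<Q}e_j\{(t-t_I)/W\}^j,\qquad e_j\in n^{-1}\mathbb Z\cap[-\log n,\log n].$$
Take $\phi_0=0$ and $\phi_1,\dots,\phi_Q\in\Phi_I$. Let $V\subset\mathbb R^I$ be the space of sequences that on each run have the form $\mathrm{Re}\sum_{j=0}^QP_je^{\mathrm i\phi_j}$. Here the $P_j$ are complex polynomials of degree at most $D=Q\lceil\log n\rceil$, which may differ between runs. With $\Pi_V$ the orthogonal projection on $V$, put
$$s(I,V)=\frac{\|Y_I-\Pi_VY_I\|^2}{|I|-\dim V},\qquad\hat\sigma_T^2(w,W)=\sum_I\frac{|I|}n\min_Vs(I,V)+\frac{r^2}{\sqrt{wW}}.$$
The search over local polynomial phases is in the spirit of the chirplets of Candès et al. (2008).

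**The final estimator** $\hat\sigma^2$ is the minimum of $\log n$, all admissible $\hat\sigma^2_P(k,b,\delta)$, and all $\hat\sigma_T^2(w,W)$. For fixed $Q$ it can be computed with polynomially many arithmetic operations.

### 2.3 Asymptotic results

Let
$$R_n(\mathcal F)=\inf_{\tilde\sigma^2}\sup\{\mathrm E(\tilde\sigma^2-\sigma^2)^2\}^{1/2},$$
where the infimum is over all estimators, and the supremum is over $m\in\mathcal F$ and the centred error laws satisfying (A2).

**Theorem 2** *Assume (A1) and (A2). Uniformly over $m\in\mathcal F$ and the error laws,*
$$\{\mathrm E(\hat\sigma^2-\sigma^2)^2\}^{1/2}\lesssim n^{-1/2}+\beta+\min(\rho_q,\tau).$$

**Theorem 3** *Assume (A1). Then $R_n(\mathcal F)\gtrsim n^{-1/2}+\beta+\min(\rho_q,\tau)$. This holds even if the errors are known to be normal with $1\le\sigma^2\le2$.*

Together these theorems give
$$R_n(\mathcal F)\approx n^{-1/2}+\beta+\min(\rho_q,\tau).\tag{5}$$
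If $\alpha\le2$, then $\tau=\ell^{-1/2}$ and $\rho_q\le\max(n^{-1/2},\tau)$, so the minimum may be replaced by $\rho_q$. In particular,
$$R_n(\mathcal S)\approx n^{-1/2}+A^2\ell^{-2}+(n\ell^q)^{-1/(2q+2)}.$$

**Theorem 4** *Assume (A1) and (A2).*

1. *If $n^{1/2}(\beta+\tau)\to0$, then for a fixed error law and every sequence of regression functions in $\mathcal F$,*
$$\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}N\{0,\mathrm{var}(\epsilon^2)\},\qquad n\,\mathrm E(\hat\sigma^2-\sigma^2)^2\to\mathrm{var}(\epsilon^2).$$
2. *If $n^{1/2}(\beta+\tau)\to\infty$ and $q\ge1$, then $R_n(\mathcal F)\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.*

*Remark 1* Let $q\ge1$. No estimator $Y^TMY$ with a nonrandom matrix $M$ has vanishing maximal bias. This includes regressions on lagged differences, with weights of either sign. Indeed, take $m(x_i)=\cos(\varphi+\omega i)$ and $\sigma^2=1$, with $\varphi,\omega$ independent and uniform on $[-\pi,\pi]$. The average expectation of the estimator is $\frac32\mathrm{tr}M$, which is also its expectation when $m=0$ and $\sigma^2=3/2$. So its maximal absolute bias is at least $1/4$.

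*Remark 2* For $q=0$, (5) reduces to $n^{-1/2}+\beta$, which has the classical form. For $q\ge1$ the threshold for efficiency does not depend on $q$, but the rate beyond the threshold does. In $\mathcal S$, a single oscillation rules out the root-$n$ rate as soon as $u<1$.

## 3 Examples

Table 1 evaluates (5) for bounded components, $A=1$. For $\mathcal M_3$ we have $\kappa=1/24$ and $\tau=\ell^{-16/25}$, so $\hat\sigma^2$ is efficient when $u>25/32$.

**Table 1** The exponent $c$ in $R_n\approx n^{-c}$ for $A=1$

| Class | $\ell$ | $q=0$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|---|
| $\mathcal S$ | $n^{1/4}$ | 1/2 | 5/16 | 1/4 | 7/32 |
| $\mathcal S$ | $n^{1/2}$ | 1/2 | 3/8 | 1/3 | 5/16 |
| $\mathcal S$ | $n^{4/5}$ | 1/2 | 9/20 | 13/30 | 17/40 |
| $\mathcal M_3$ | $n^{1/4}$ | 1/2 | 5/16 | 1/4 | 7/32 |
| $\mathcal M_3$ | $n^{1/2}$ | 1/2 | 3/8 | 1/3 | 8/25 |
| $\mathcal M_3$ | $n^{4/5}$ | 1/2 | 1/2 | 1/2 | 1/2 |

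Large amplitude costs little. In $\mathcal S$ with $q=1$ and $\ell=n^{1/2}$, the rate stays $n^{-3/8}$ for all $1\le A\le n^{5/16}$. In this range the difficulty comes from faint oscillations whose frequencies cannot be followed.

## 4 Discussion

The rate (5) reflects the absence of a band known to be free of signal. If all frequencies satisfy $|\psi_j'|\le2\pi/3$, the argument of Appendix 2 applies with $k=1$, and the same estimator has error $\lesssim n^{-1/2}+\beta$. On the other hand, the lower bound does not need heavy aliasing. It uses only frequencies up to $\pi+o(1)$, that is, asymptotically up to the Nyquist frequency.

We have not determined the logarithmic factors. Efficiency in the boundary case, where $\beta+\tau$ has exact order $n^{-1/2}$, is also left open. The tuning constants were chosen to keep the proofs short, and we make no claim about small samples. Heavier tails and a growing number of components are not covered.

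## Appendix 1: Proof of Theorem 1

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013) and the sub-Gaussian tail bound in the following form. Under (A2), for a fixed symmetric matrix $M$ and a fixed vector $z$, each of the inequalities
$$|\epsilon^TM\epsilon-\sigma^2\mathrm{tr}M|\le C(\|M\|_F\sqrt r+\|M\|r),\qquad|z^T\epsilon|\le C\|z\|\sqrt r\tag{6}$$
fails with probability at most $2e^{-r}$. This remains negligible after a union bound over polynomially many cases.

Admissibility gives $b\ge r^4$ and $B\ge n/(2kb)\ge r^2/(2k)$. Hence $B^{-1/2}\log n\to0$, and
$$r^2n^{-1/2}\le\Lambda B^{-1/(2k)}\le\Delta\le\Lambda/4.\tag{7}$$
The bound on $\Delta$ in the theorem follows from its definition and $B\ge n/(2kb)$.

Write $S_{gh}=\|FY\|^2/(b-2r)$, where $F$ has $b-2r$ rows and $\|F\|\le\sum_s|d_{hs}|\le\sqrt{2r+1}$. By (6), outside a negligible event,
$$|S_{gh}-\sigma^2-\theta_{gh}|\le Cr^{3/2}b^{-1/2}(1+\theta_{gh}^{1/2})\le\tfrac18\Lambda(1+\theta_{gh}^{1/2}).\tag{8}$$

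Fix $0\le t\le\sigma^2$, and let $z=\sigma^2+\theta_{gh}-t\ge\theta_{gh}$. If $z\le\Lambda/2$, no clipping occurs under (8). Since $\mathrm ES_{gh}^2\le C$ in this case, $\mathrm EX_{gh}(t)-z$ is negligible. If $z>\Lambda/2$, then (8) gives $\Lambda/4\le X_{gh}(t)\le\Lambda$. In both cases $\mathrm EX_{gh}(t)$ differs negligibly from a number $y_{gh}$ with
$$\min(z,\Lambda/4)\le y_{gh}\le\min(2z,\Lambda).$$
By independence, $\mathrm EG(t)$ differs negligibly from the average over $g$ of
$$\Gamma_g=\prod_hy_{gh}-2\delta\sum_h\prod_{h'\ne h}y_{gh'}.$$

The summands of (4) are independent and bounded by $2\Lambda^k$ in absolute value. Hoeffding's inequality gives
$$\mathrm P\{|G(t)-\mathrm EG(t)|>\eta\}\le2\exp(-\tfrac18\log^2n).$$
We may therefore assume that $|G-\mathrm EG|\le\eta$ at all grid points, for all admissible triples. Since $\eta\ge n^{-Q-2}$, negligible terms are $o(\eta)$.

If $t\le\sigma^2-\Delta$, then all $y_{gh}\ge\Delta$ by (7), so
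$$\Gamma_g\ge\Delta^k(1-2k\delta/\Delta)\ge\Delta^k/2\ge4\eta.$$
Hence $G(t)>2\eta$ at such grid points, and $\hat\sigma_P^2\ge\sigma^2+\Delta$. By (6) we may assume $|\bar s-\sigma^2|\le C(r/n)^{1/2}$. Part 1 now follows from (7).

For part 2, let $t$ be the largest grid point not exceeding $\sigma^2$. Each block has an index $h$ with $z\le\delta/2+1/n\le\delta$, and so $y_{gh}\le2\delta$. All the $y_{gh'}$ are nonnegative, so $\Gamma_g\le0$. Thus $G(t)\le2\eta$ and $\hat t\le\sigma^2$. ∎

## Appendix 2: Proof of Theorem 2

The function $x\mapsto\psi_j'(\ell x)$ is bounded by $2\pi$ and has Hölder seminorm of order $\alpha-1$ at most one. Its intermediate derivatives are therefore bounded, by the Landau–Kolmogorov inequality. This gives
$$|\psi_j^{(i+1)}|\le C\ell^{-i}\quad(0\le i<p),\qquad|\psi_j'(t)-\psi_j'(t')|\le C(|t-t'|/\ell)^{\min(1,\alpha-1)}.\tag{9}$$

**Lemma 5** *Let $w\ge1$ and $\ell^{1-\alpha}w^\alpha\le1$. Let $\phi$ be a real polynomial of degree at most $p$ with $|\psi_j'-\phi'|\le C/w$ on an interval of length at most $2w$. Then there is a complex polynomial $P$ of degree at most $D$ such that, on this interval,*
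$$|a_je^{\mathrm i\psi_j}-Pe^{\mathrm i\phi}|\le C\ell^{1-\alpha}w^\alpha.$$

*Proof* Both $a_j$ and $\psi_j-\phi$ are within $C\ell^{1-\alpha}w^\alpha$ of polynomials of degree at most $p$, by Taylor's theorem. In $\mathcal S$ a constant suffices for $a_j$. Write the second polynomial as $c+T$, where $T$ vanishes at the left endpoint. The assumption on $\phi'$ gives $|T|\le C$. Replacing $e^{\mathrm iT}$ by the first $\lceil\log n\rceil$ terms of its power series causes a negligible error. The resulting product has degree at most $p\lceil\log n\rceil\le D$. ∎

**The product estimator.** Take $k=q+1$ and $b=\lfloor\min(\ell,n)/r^2\rfloor$. Let $\langle\omega\rangle$ denote the distance from $\omega$ to $2\pi\mathbb Z$. By (9), each $\langle\psi_j'\rangle$ varies by $o(1)$ over a block. It can thus come within $\pi/(3k)$ of at most one $\omega_h$, and for $j=0$ it comes that close to none. So every block has an index $h$ such that $\langle\psi_j'\pm\omega_h\rangle\ge\pi/(3k)$ throughout the block, for all $j$.

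The transfer function of the corresponding sequence is
$$H_h(\omega)=\sum_sd_{hs}e^{\mathrm is\omega}=\frac{c_h}2\Big\{\cos^{2r}\frac{\omega-\omega_h}2+\cos^{2r}\frac{\omega+\omega_h}2\Big\},$$
where $c_h\le2r+1$ because $d_{h0}\le1$. Let $i$ be an index in the block and $\omega=\psi_j'(i)$. For $0\le\nu\le D$, the product rule gives
$$\Big|\sum_sd_{hs}s^\nu e^{\mathrm is\omega}\Big|=|H_h^{(\nu)}(\omega)|\le c_hr^\nu\cos^{2r-\nu}\{\pi/(6k)\},$$
which is negligible.

Apply Lemma 5 on $[i-r,i+r]$ with $w=r$ and $\phi(t)=\omega t$; its hypothesis follows from (9). The polynomial $s\mapsto P(i+s)$ is bounded on $[-1,1]$, so its coefficients are at most $C^D\le n^C$. The filter therefore sends $Pe^{\mathrm i\phi}$ to a negligible quantity. Summing over the components,
$$\theta_{gh}\le C(2r+1)(A\ell^{1-\alpha}r^\alpha)^2\le\beta r^{2\alpha+2}.$$
Let $\delta$ be the smallest permitted value that is at least $2\beta r^{2\alpha+2}$. The triple $(k,b,\delta)$ is admissible, and Theorem 1 gives
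$$\hat\sigma_P^2-\sigma^2\lesssim n^{-1/2}+\beta+\rho_q.\tag{10}$$

**The tracking estimator.** Let $N=|I|$ and $N_V=\dim V$. Then $N_V\le CN(\log n)/w\le N/2$. Put $z=m_I-\Pi_Vm_I$ and $\bar s_I=\|\epsilon_I\|^2/N$, where $m_I=(m(x_i))_{i\in I}$. We have
$$(N-N_V)\{s(I,V)-\bar s_I\}=\epsilon_I^T\{(N_V/N)\mathrm{Id}-\Pi_V\}\epsilon_I+2z^T\epsilon_I+\|z\|^2.$$
The matrix has trace zero, operator norm at most one, and squared Frobenius norm at most $N_V$. By (6), the quadratic term is at most $Cr(W/w)^{1/2}$ in absolute value, and $2|z^T\epsilon_I|\le\|z\|^2+Cr$. There are polynomially many choices of $(w,W,I,V)$. So outside a negligible event all of them satisfy
$$-Cr(wW)^{-1/2}\le s(I,V)-\bar s_I\le4\|z\|^2/N+Cr(wW)^{-1/2}.$$
In particular, every $\hat\sigma_T^2(w,W)$ is at least $\bar s$.

Suppose that $W\le\ell w^{-1/(\alpha-1)}$, which implies $\ell^{1-\alpha}w^\alpha\le1$. On $I$, the Taylor polynomial of $\psi_j'$ of degree $p-1$ has error at most $C(W/\ell)^{\alpha-1}\le C/w$. Its coefficients in the variable $(t-t_I)/W$ are bounded, by (9). Rounding them gives $\phi_j\in\Phi_I$ with $|\psi_j'-\phi_j'|\le C/w$. Lemma 5 on each run then gives $\|z\|^2/N\le C\beta w^{2\alpha}$. Hence
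$$\hat\sigma_T^2(w,W)-\bar s\lesssim\beta w^{2\alpha}+(wW)^{-1/2}.\tag{11}$$

Define $w_*\ge1$ by $\beta w_*^{2\alpha}=\max(\beta,\tau)$. From (3),
$$\ell^{-1/2}w_*^{-2\alpha\kappa}\le\max(\beta,\tau),\quad\text{with equality if }\beta\le\tau.\tag{12}$$
Also $(\ell^{1-\alpha}w_*^\alpha)^2=\max(\beta,\tau)/A^2$ is a negative power of $n$.

Let $w_0=w_*$ if $\alpha>2$, and $w_0=1$ otherwise. For a sufficiently small $c\ge0$, take
$$w=\min\{n,\lceil rn^cw_0\rceil\},\qquad W=\lfloor\min\{n,\ell w^{-1/(\alpha-1)}\}\rfloor.$$
Then $r\le w\le W$. Either $W=n$, or $(wW)^{-1/2}\le C\ell^{-1/2}w^{-(\alpha-2)/(2\alpha-2)}$. Thus (11) and (12) give
$$\hat\sigma_T^2-\bar s\lesssim n^{Cc}(\beta+\tau)+n^{-(1+c)/2},\tag{13}$$
where the constant in the exponent does not depend on $c$.

**Conclusion.** Outside a negligible event, every candidate in the definition of $\hat\sigma^2$ is at least $\bar s$. On that same event, $\hat\sigma^2$ obeys the upper bounds (10) and (13) with $c=0$. Always $0\le\hat\sigma^2\le\log n$, and $\mathrm E(\bar s-\sigma^2)^2\le C/n$. The theorem follows. ∎

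## Appendix 3: Proof of Theorem 3

Normal errors with $\sigma^2\le2$ satisfy (A2). We use Le Cam's method. Suppose that two priors on $\mathcal F$, combined with error variances $\sigma_0^2$ and $\sigma_1^2$, give laws of $Y$ at total variation distance at most $1/2$. Then $R_n\ge|\sigma_0^2-\sigma_1^2|/4$. With $m=0$ this gives the term $n^{-1/2}$.

Fix a smooth function $\chi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{k\in\mathbb Z}\chi^2(x-k)=1$. Then $\chi(0)=1$.

The term $\beta$ follows from the spike construction of Wang et al. (2008). Take only the trend
$$a_0(t)=r^{-1}\ell^{1-\alpha}\sum_{i=1}^nN_i\chi(t-i),$$
with independent standard normal $N_i$. The resulting $m$ lies in $\mathcal F$ when $\max_i|N_i|\le\log n$, and conditioning on this event changes the law negligibly. Before conditioning, $\sigma^2=1$ gives exactly the law obtained from $m=0$ and $\sigma^2=1+\beta/r^2$.

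It remains to prove $R_n\gtrsim\min(\rho_q,\tau)$. We may assume $q\ge1$, $u<1$ and $\beta\le\tau$, since otherwise this minimum is at most $n^{-1/2}+\beta$.

### Step 1: an exponential inequality

The next lemma is a martingale bound of the kind used by Kim and Vu (2000).

**Lemma 6** *Let $U_1,\dots,U_N$ be independent, with natural filtration $(\mathcal G_i)$. Let $Z=\sum_hZ_h$ be a finite sum, where $Z_h\ge0$ is a bounded function of $(U_i)_{i\in E_h}$ and $|E_h|\le r$. Suppose that, for every $i$,*
$$\sum_{h:\,i\in E_h}\mathrm E(Z_h\mid\mathcal G_i)\le H\quad\text{almost surely}.$$
*Then $\mathrm Ee^{xZ}\le\exp(ex\,\mathrm EZ)$ for $0\le x\le1/(erH)$.*

*Proof* Let
$$M_i=\sum_h(1+1/r)^{|E_h\cap(i,N]|}\,\mathrm E(Z_h\mid\mathcal G_i),$$
so that $M_N=Z$ and $M_0\le e\,\mathrm EZ$. Let $V_i$ be the part of this sum with $i\in E_h$. Then $0\le xV_i\le1/r$ and
$$M_i-M_{i-1}=V_i-(1+1/r)\mathrm E(V_i\mid\mathcal G_{i-1}).$$
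Since $e^y\le1+(1+1/r)y$ for $0\le y\le1/r$, the process $e^{xM_i}$ is a supermartingale. ∎

### Step 2: a pulse with a hidden frequency

Put $L=\lceil r\ell\rceil$, so that $L\le n$, and put $s=\max(1,\alpha-1)$. Let $w=w_*$ for $\mathcal M_\alpha$, and $w=L^{1/2}$ for $\mathcal S$. In both cases $w^{1+1/s}\le L$. Let $J$ be the largest integer with $2^{Js}\le\max(1,w/r)$. Then
$$J=O(\log n),\qquad2^{Js}\le w\le Cr2^{Js},\qquad w2^J/L\to0.\tag{14}$$

Let $U_{jk}$ be uniform on $[-1,1]$, and let $\varphi,\omega$ be uniform on $[-\pi,\pi]$. All random variables introduced in this step are independent. Define $\zeta$ by $\zeta(0)=0$ and
$$\zeta'(t)=r^{-1}\sum_{j=0}^J2^{-js}\sum_kU_{jk}\chi(2^jt/L-k).$$
The Hölder norm of order $\alpha-1$ of $x\mapsto\zeta'(Lx)$ is $O\{(J+1)/r\}=o(1)$. Randomizing a path at every scale to make it hard to find is an idea of Benjamini et al. (1998), used for detection by Arias-Castro et al. (2008).

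The *pulse* is
$$X(t)=\chi(t/L)\,\xi(t)\cos\{\varphi+\omega t+\zeta(t)+\vartheta(t)\},$$
where $\xi$ and $\vartheta$ depend on the class.

* For $\mathcal M_\alpha$, take $\vartheta=0$ and $\xi(t)=\sum_he_h\chi(t/w-h)$, with uniform random signs $e_h$.
* For $\mathcal S$, take $\xi=1$ and $\vartheta(t)=\pi\sum_{|h|\le2L/w}\iota_h\chi_0(t/w-h)$. Here $\iota_h$ is uniform on $\{0,1\}$, and $\chi_0$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$.

The pulse has a symmetric law, and $|X|\le2$. Integrating over $\varphi$ and $\omega$ gives, for integers $t,t'$,
$$\mathrm EX(t)X(t')=\tfrac12\chi^2(t/L)\,1\{t=t'\}.\tag{15}$$
Let
$$\lambda=r^{-2}L^{-1/2}w^{-2\alpha\kappa}.$$
By (12), and since $\kappa=0$ for $\mathcal S$, we have $\lambda\approx\tau$ and $\lambda\le\tau/r^2$.

**Lemma 7** *If $|y_t|\le2$ for all $t\in\mathbb Z$, then $\mathrm E\cosh\{\lambda\sum_ty_tX(t)\}\le2$.*

*Proof* Consider *cells* that are translates of an interval of length at most $2w$ by distinct multiples of $w$, and that meet $[-L,L]$. Let $c_{ht}$ be complex weights, supported on cell $h$, with $|c_{ht}|\le2$. Put
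$$Z=\sum_hZ_h,\qquad Z_h=\Big|\sum_tc_{ht}e^{\mathrm i\{\omega t+\zeta(t)\}}\Big|^2.$$
We first show that
$$\mathrm E\exp(2\lambda^2Z)\le2.\tag{16}$$

Integration over $\omega$ gives $\mathrm EZ\le CL$. The variable $Z_h$ depends only on $\omega$ and on the values of $\zeta'$ in its cell. By (14), it therefore depends on at most $C\log n\le r$ variables. Reveal $\omega$ first, regarding it as level $-1$, and then the $U_{jk}$ in order of increasing level $j$. A variable of level $j$ affects at most $CL2^{-j}/w$ cells.

Suppose that the current variable has level $j<J$. At every point some integer translate of $\chi$ is at least $2^{-1/2}$. So by (14), for each cell there is a $k$ with $\chi(2^{j+1}t/L-k)\ge1/2$ on the whole cell. For $t,t'$ in this cell, the coefficient of the unrevealed variable $U_{j+1,k}$ in $\zeta(t)-\zeta(t')$ has modulus at least $|t-t'|/(2r2^{(j+1)s})$. The characteristic function of $U_{j+1,k}$ at $x$ is at most $\min(1,1/|x|)$ in modulus. Hence
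$$\mathrm E(Z_h\mid\mathcal G_i)\le4\sum_{t,t'}\min\Big\{1,\frac{2r2^{(j+1)s}}{|t-t'|}\Big\}\le Cr^2w2^{js}.$$
For $j=J$ the same bound follows from $Z_h\le Cw^2$ and (14).

Since $s\ge1$ and $(s-1)/s=4\alpha\kappa$, Lemma 6 applies with
$$H=Cr^2L2^{J(s-1)}\le Cr^2Lw^{4\alpha\kappa}.$$
As $\lambda^2rH\to0$ and $\lambda^2L\to0$, (16) follows.

For $\mathcal M_\alpha$, take $c_{ht}=y_t\chi(t/L)\chi(t/w-h)$. Integrating over the signs bounds the expectation in the lemma by $\mathrm E\exp(\lambda^2Z/2)$, which is at most 2.

For $\mathcal S$, use the cells $[hw,(h+1)w)$. On such a cell,
$$e^{\mathrm i\vartheta(t)}=e_h\exp\{\mathrm i\pi\iota_h\chi_0(t/w-h)\},\qquad e_h=(-1)^{\sum_{h'<h}\iota_{h'}}.$$
Given the $\iota_h$ with even $h$, the $e_h$ with even $h$ are independent uniform signs. Take $c_{ht}=y_t\chi(t/L)\exp\{\mathrm i\pi\iota_h\chi_0(t/w-h)\}$ on the even cells. By (16), the contribution of these cells to $\sum_ty_tX(t)$ has moment generating function at most 2 at $\pm2\lambda$. The same holds for the odd cells. The Cauchy–Schwarz inequality completes the proof. ∎

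For $g=0,\dots,\lceil n/L\rceil$, *window $g$* is the interval $[(g-\frac34)L,(g+\frac34)L]$. Let $X_g=(X(i-gL))_{i=1}^n$, and let $O_g$ be the inner product of two independent copies of $X_g$. By Lemma 7 and (15),
$$\mathrm E\cosh(\lambda O_g)\le2,\qquad\mathrm EO_g^2\le L,\qquad\sum_g\mathrm{Cov}(X_g)=\tfrac12\mathrm{Id}.\tag{17}$$

### Step 3: two Poisson streams

We use moment matching by polynomial duality, as in Lepski et al. (1999) and Wu and Yang (2016). Markov's inequality gives $|P'(0)|\le2r^2\max_{[0,1]}|P|$ for polynomials of degree at most $r$. So on $[0,1]$ the function $x$ is at uniform distance at least $1/(2r^2)$ from the span of $1,x^2,\dots,x^r$. By the Hahn–Banach and Riesz theorems, there are random variables $T_0,T_1\in[0,1]$ with
$$\mathrm ET_1^j=\mathrm ET_0^j\quad(2\le j\le r),\qquad\gamma:=\mathrm ET_1-\mathrm ET_0\ge r^{-2}.$$

Put
$$\mu=r^{-3}\min\{\lambda,(nL^q)^{-1/(2q+2)}\}\approx\min(\tau,\rho_q).$$
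Let $\pi_{ag}$ be the law of $(\mu T_a)^{1/2}X_g$, with $T_a$ independent of $X_g$.

Under hypothesis $a\in\{0,1\}$, each window receives an independent Poisson number of *candidates*, with mean one. Each candidate in window $g$ carries an independent scaled pulse with law $\pi_{ag}$. It also carries two coins, each equal to one with probability $1/r$. The signal is the sum of the pulses for which both coins equal one. The error variances are
$$\sigma_1^2=1,\qquad\sigma_0^2=1+\mu\gamma/(2r^2),\qquad\text{so that}\quad\sigma_0^2-\sigma_1^2\approx\min(\tau,\rho_q).\tag{18}$$

We claim that if all coins are independent, the two laws of $Y$ are at negligible distance. In this case window $g$ contributes a compound Poisson vector with Lévy measure $r^{-2}\pi_{ag}$. Let $\Sigma_g=r^{-2}\mu\gamma\,\mathrm{Cov}(X_g)$, which is diagonal.

For $0\le x\le1$, convolve the compound Poisson law with Lévy measure $r^{-2}\{x\pi_{1g}+(1-x)\pi_{0g}\}$ with $N\{0,\mathrm{Id}+(1-x)\Sigma_g\}$. The derivative in $x$ of the resulting density is the convolution of a probability measure with
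$$f=r^{-2}(\pi_{1g}-\pi_{0g})*\mathfrak n_1-\tfrac12\sum_i(\Sigma_g)_{ii}\,\partial_i^2\mathfrak n_1,$$
where $\mathfrak n_c$ denotes the $N(0,c\,\mathrm{Id})$ density.

Expand $f/\mathfrak n_1$ in Hermite polynomials. The constant term vanishes, and the odd terms vanish by symmetry. The terms of degree two cancel by the choice of $\Sigma_g$, and those of degrees $4,\dots,2r$ cancel by moment matching. Therefore, by (17),
$$\Big(\int|f|\Big)^2\le\int\frac{f^2}{\mathfrak n_1}=r^{-4}\sum_{j>r}(\mathrm ET_1^j-\mathrm ET_0^j)^2\frac{\mu^{2j}\,\mathrm EO_g^{2j}}{(2j)!}\le2(\mu/\lambda)^{2r}.$$
This is negligible. Change the windows one at a time, noting that convolution does not increase total variation and that $\sum_g\Sigma_g=(\sigma_0^2-1)\mathrm{Id}$. The claim follows.

### Step 4: limiting the overlap to $q$ pulses

For $M\le r$ coins there is a joint law, which we call *capped*, such that for every set $S$ of coins,
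$$\mathrm P(\text{all coins in }S\text{ equal one})=r^{-|S|}\,1\{|S|\le q\}.\tag{19}$$
Indeed, inclusion–exclusion assigns to the event that the set of ones is exactly $S$ the mass
$$r^{-|S|}\sum_{j=0}^{q-|S|}\binom{M-|S|}j(-1/r)^j.$$
This is nonnegative, because the terms alternate in sign and do not increase in size. Under the capped law at most $q$ coins equal one. For such $q$-wise independent laws see Benjamini et al. (2012).

Group the first coins according to the pairs of windows $\{2j,2j+1\}$, and the second coins according to the pairs $\{2j-1,2j\}$. Given the numbers of candidates, let each group have the capped law, independently of the others. If a group has more than $r$ candidates, an event of negligible probability, set its coins to zero. Now any two adjacent windows contain at most $q$ retained pulses in total. We show that capping changes the law of $Y$ by $o(1)$ under either hypothesis.

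For a compactly supported signed measure $\nu$, define
$$\|\nu\|_c^2=\int\frac{(\nu*\mathfrak n_c)^2}{\mathfrak n_c}=\iint e^{x^Ty/c}\,\nu(dx)\,\nu(dy).$$
Then
$$\|\nu*\nu'\|_{c+c'}\le\|\nu\|_c\,\|\nu'\|_{c'}.\tag{20}$$
To see this, evaluate $(\nu*\mathfrak n_c)/\mathfrak n_c$ and $(\nu'*\mathfrak n_{c'})/\mathfrak n_{c'}$ at independent normal vectors with densities $\mathfrak n_c$ and $\mathfrak n_{c'}$. The conditional expectation of their product, given the sum of the two vectors, is $(\nu*\nu'*\mathfrak n_{c+c'})/\mathfrak n_{c+c'}$. Jensen's inequality gives (20). Taking for $\nu'$ the unit mass $\delta_0$ at zero shows that $\|\nu\|_c$ is nonincreasing in $c$.

We have $2r\mu\le\lambda/r$. Use $\cosh y-1\le y^2$ for $|y|\le1$, and split according to whether $\lambda|O_g|\le r$. Then (17) gives
$$\|\pi_{ag}-\delta_0\|^2_{1/(2r)}\le\mathrm E\cosh(2r\mu O_g)-1\le4r^2\mu^2L+4e^{-r/2}\le\varepsilon^2,$$
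where
$$\varepsilon^2:=5r^2\mu^2L\le5r^{-4}(L/n)^{1/(q+1)}.\tag{21}$$

We cap the first family of coins and then the second. In either comparison, condition on the numbers of candidates and on the other family of coins. These have the same joint law on both sides. Discard the candidates whose other coin is zero. The signals of different groups are then independent.

Within a group, write $\pi^{(i)}$ for the pulse law of a remaining candidate $i$, and $b_i$ for its coin. Given the coins, the group signal has as its law the convolution of the measures $\delta_0+b_i(\pi^{(i)}-\delta_0)$. By (19), the laws under independent and capped coins differ by
$$\nu=\sum_{|S|>q}r^{-|S|}\mathop{\ast}_{i\in S}(\pi^{(i)}-\delta_0).$$
There are at most $r$ candidates, so (20) gives
$$\|\nu\|_{1/2}\le\sum_{j>q}\varepsilon^j/j!\le e\,\varepsilon^{q+1}.$$

Add to each group signal its own $N(0,\frac12\mathrm{Id})$ noise, on the indices of its two windows. With independent coins, the group is empty with probability at least $(1-1/r)^r\ge1/4$. The density of the noisy group signal is then at least $\mathfrak n_{1/2}/4$. So the chi-square divergence of the capped version from the independent version is at most $4\|\nu\|_{1/2}^2\le C\varepsilon^{2q+2}$.

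Every index lies in at most two groups, and $\sigma_a^2\ge1$. Thus $Y$ can be obtained by summing the noisy group signals and adding further independent normal noise. There are $O(n/L)$ groups. By (21), the conditional Kullback–Leibler divergence in each comparison is at most
$$C(n/L)\varepsilon^{2q+2}=o(1).$$
By Pinsker's inequality and Step 3, the laws of $Y$ under the two capped hypotheses are at total variation distance $o(1)$.

### Step 5: the capped signals belong to the class

Going from left to right, give each retained pulse a label in $\{1,\dots,q\}$, so that pulses in the same or adjacent windows have different labels. This is possible because two adjacent windows contain at most $q$ pulses. We join the pulses with a given label into one component $Aa\cos\psi$, and take the trend to be zero.

Let $Aa$ be the sum of the envelopes $(\mu T)^{1/2}\chi(t/L-g)\xi(t-gL)$ of these pulses, each with its own $T$ and $\xi$. Their supports are disjoint, so $|a|\le2\mu^{1/2}\le1$. For $\mathcal S$ we have $|a'|\le C/L\le1/\ell$. For $\mathcal M_\alpha$ we use $\beta w^{2\alpha}=\tau$ and $\mu\le\tau/r^2$ to get
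$$[a]_\alpha\le C\mu^{1/2}w^{-\alpha}/A=C(\mu/\tau)^{1/2}\ell^{1-\alpha}\le\ell^{1-\alpha}.$$

Let $\Psi_g$ be the phase of the pulse with this label in window $g$. Choose a smooth $\chi_1$ with values in $[0,1]$, equal to one on $[-3/4,3/4]$ and supported in $[-1,1]$. Choose a smooth $\chi_2$ supported in $[-1,-3/4]$ with integral one. Define $\psi$ to vanish far to the left, with
$$\psi'(t)=\sum_g\{\chi_1(t/L-g)\Psi_g'(t)+z_gL^{-1}\chi_2(t/L-g)\}.$$
The sum is over the windows with this label, and its terms have supports with disjoint interiors. Choose $z_g\in[0,2\pi)$ from left to right so that $\psi=\Psi_g$ modulo $2\pi$ on each of these windows.

We have $|\psi'|\le\pi+o(1)$. The function $x\mapsto\Psi_g'(Lx)$ has bounded Hölder norm of order $\alpha-1$. For $\mathcal S$, this uses $|\vartheta'|\le C/w$ and $|\vartheta''|\le C/w^2=C/L$. Consequently $[\psi]_\alpha\le CL^{1-\alpha}\le\ell^{1-\alpha}$.

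Both capped priors are therefore supported on $\mathcal F$. Le Cam's method and (18) complete the proof. ∎

## Appendix 4: Proof of Theorem 4

For part 1, recall that $\beta$ and $\tau$ are powers of $n$. The hypothesis therefore allows us to choose $c>0$ so small that the right side of (13) is $O(n^{-1/2-c'})$ for some $c'>0$. Outside a negligible event, $\bar s\le\hat\sigma^2\le\hat\sigma_T^2$. Since $0\le\hat\sigma^2\le\log n$ and $\mathrm E\bar s^4\le C$, it follows that
$$n\,\mathrm E(\hat\sigma^2-\bar s)^2\to0$$
uniformly over $\mathcal F$. Both conclusions hold for $\bar s$, and hence for $\hat\sigma^2$.

For part 2, if $n^{1/2}\beta\to\infty$, the claim follows at once from Theorem 3. Otherwise $\beta\le n^{-1/2}$ and $n^{1/2}\tau\to\infty$. As $\tau$ lies between $\beta$ and $\ell^{-1/2}$, this forces $u<1$. Since $q\ge1$,
$$n^{1/2}\rho_q=(n/\ell)^{q/(2q+2)}$$
is a positive power of $n$. So is $n^{1/2}\min(\rho_q,\tau)$, and Theorem 3 applies. ∎

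## References

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. Ann Stat 36:1726–1757

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

Benjamini I, Gurel-Gurevich O, Peled R (2012) On k-wise independent distributions and Boolean functions. arXiv:1201.3261

Benjamini I, Pemantle R, Peres Y (1998) Unpredictable paths and percolation. Ann Probab 26:1198–1211

Candès EJ, Charlton PR, Helgason H (2008) Detecting highly oscillatory signals by chirplet path pursuit. Appl Comput Harmon Anal 24:14–40

Chen YC, Cheng MY, Wu HT (2014) Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. J R Stat Soc B 76:651–682

Cunen C, Hjort NL (2026) Variance estimators robust against jumps and fluctuations. arXiv:2611.41092

Dai W, Tong T, Zhu L (2017) On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. Stat Sci 32:455–468

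Daubechies I, Lu J, Wu HT (2011) Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. Appl Comput Harmon Anal 30:243–261

Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

Gasser T, Sroka L, Jennen-Steinmetz C (1986) Residual variance and residual pattern in nonlinear regression. Biometrika 73:625–633

Hall P, Kay JW, Titterington DM (1990) Asymptotically optimal difference-based estimation of variance in nonparametric regression. Biometrika 77:521–528

Juditsky A, Nemirovski A (2010) Nonparametric denoising signals of unknown local structure, II: nonparametric function recovery. Appl Comput Harmon Anal 29:354–367

Kim JH, Vu VH (2000) Concentration of multivariate polynomials and its applications. Combinatorica 20:417–434

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113:221–253

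Martin R (2001) Noise power spectral density estimation based on optimal smoothing and minimum statistics. IEEE Trans Speech Audio Process 9:504–512

Pisarenko VF (1973) The retrieval of harmonics from a covariance function. Geophys J R Astron Soc 33:347–366

Rice JA (1984) Bandwidth choice for nonparametric regression. Ann Stat 12:1215–1230

Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. Electron Commun Probab 18(82):1–9

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Sobel ME (1982) Asymptotic confidence intervals for indirect effects in structural equation models. Sociol Methodol 13:290–312

Tong T, Ma Y, Wang Y (2013) Optimal variance estimation without estimating the mean function. Bernoulli 19:1839–1854

Tong T, Wang Y (2005) Estimating residual variance in nonparametric regression using least squares. Biometrika 92:821–830

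Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664

Wang WW, Lin L, Yu L (2017) Optimal variance estimation based on lagged second-order difference in nonparametric regression. Comput Stat 32:1047–1063

Wu Y, Yang P (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans Inf Theory 62:3702–3720
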